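# Approximate Coarse Correlated Equilibria of Quantum Games with Subexponential Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who know only their own payoffs can reach an approximate coarse correlated equilibrium of a classical game with communication polylogarithmic in the number of actions. Matrix multiplicative weights does the same for quantum games in few rounds, but each round uses a classical description of the opponents' states, whose size is exponential in the number $n$ of qubits per player. We show that this exponential cost can be avoided by exchanging quantum registers. For any fixed number of players, any fixed $\epsilon>0$, and payoff observables of norm at most one, uncoupled players can jointly prepare an $\epsilon$-approximate quantum coarse correlated equilibrium, possibly entangled, with $2^{O(\sqrt{n\log n})}$ qubits of communication. Local computation is unrestricted. The same bound holds for approximate Nash equilibria of polymatrix quantum zero-sum games. For two players and small constant $\epsilon$, we prove that $2^{\Omega(\sqrt n)}$ qubits are necessary in general games, so the exponent is optimal up to a factor $O(\sqrt{\log n})$. In the same setting, classical messages without prior entanglement require $\Omega(2^n)$ bits.

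## 1 Introduction

A quantum game models agents whose strategies are quantum states and whose payoffs come from measuring those states jointly. An equilibrium is a credible prediction for such agents only if they can reach it without knowing each other's payoffs. Quantum Nash equilibria are hard to compute even when all payoffs are known [4]. Lin, Piliouras, Sim and Varvitsiotis [15] therefore introduced the *quantum coarse correlated equilibrium* (QCCE) and proved that no-regret learning converges to it. With $n$ qubits per player, Matrix Multiplicative Weights Update (MMWU) reaches an $\epsilon$-QCCE in $O(n/\epsilon^2)$ rounds, just as multiplicative weights does in a classical game with $2^n$ actions.

The two round counts mean different things. A classical learner needs to see only the $n$-bit actions that her opponents played. MMWU needs a $2^n\times2^n$ matrix computed from a description of their states. An agent who is handed the quantum registers themselves can neither read off that matrix nor copy the registers for later use. So the round bound leaves the following question open:

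> *How much must quantum agents communicate in order to reach an equilibrium? Can they do so without learning a description of each other's strategies?*

**Model, approach, and contributions.** There are $k$ players with $n$ qubits each. Player $i$ knows only her own payoff observable $R_i$, and $\|R_i\|\le1$. The players exchange qubits and must end up holding registers whose joint state is an $\epsilon$-QCCE. We count communication and do not restrict local computation, as is standard for uncoupled procedures [8, 12].

- We give no-regret dynamics whose only feedback consists of quantum registers submitted by the players. For fixed $k$ and $\epsilon$ they prepare an $\epsilon$-QCCE of every game with $2^{O(\sqrt{n\log n})}$ qubits (Theorem 3.1). In terms of the dimension $d=2^n$, this is $d^{o(1)}$. To our knowledge, no bound better than $d^{O(1)}$ was known.
- For fixed $k$ and $\epsilon$, the same amount of communication prepares an $\epsilon$-Nash equilibrium of every polymatrix quantum zero-sum game (Corollary 4.1).
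- For two players and every sufficiently small fixed $\epsilon$, general games require $2^{\Omega(\sqrt n)}$ qubits, even with unlimited prior entanglement. Classical messages without prior entanglement require $2^n/4$ bits (Theorem 5.1).

At small constant accuracy, the two-player quantum communication complexity is therefore $2^{\widetilde\Theta(\sqrt n)}$, and quantum messages give a superpolynomial advantage over classical ones.

The dynamics are a form of Thompson sampling in which a recovery channel replaces sampling from the posterior. Applying this channel uses up a copy of the history of play. If each use produced one move, the number of copies needed would grow by a constant factor in every round. We make each use produce a batch of $N$ moves. The main estimate (Lemma 3.3) shows that when $N$ is a random power of two up to $2^\eta$, the history carries only $\widetilde O(n/\eta)$ bits of information per member of the batch. The cost becomes $2^{O(\eta)+\widetilde O(n/\eta)}$, which is smallest near $\eta=\sqrt n$.

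**Related work.** MMWU was applied to quantum zero-sum games by Jain and Watrous [13] and to general games in [15], which also proposes studying learning with a mediator. Sarkar [23] treats regret against all quantum channels, and Lotidis et al. [17] treat scalar payoff feedback. Both use classical feedback, and their costs are polynomial in $d$.

The closest model to ours is that of Vlatakis-Gkaragkounis and Xiong [27], in which players receive physical copies of each other's strategies. They determine how memory affects exact convergence to Nash equilibrium in a family of conjugation games. In classical two-player games at small constant accuracy, Nash equilibria need communication polynomial in the number of actions [2], while correlated equilibria need only polylogarithmic communication [9, 19].

Our upper bound builds on the information-theoretic analysis of Thompson sampling by Russo and Van Roy [22], its combination with the minimax theorem [6], and the recovery theorem of Fawzi and Renner [11]. Chen, O'Donnell, Pelecanos and Wright [7, Appendix A] use a quantum version of the Thompson sampling and minimax argument to select an observable from copies of a state. Finding a good scale from a decreasing sequence of entropies is a familiar device [5, 26]. The new ingredients here are the batched dynamics and the bound on the information in a batch.

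Our lower bound draws on the subspace problem of Raz and Shpilka [20], Aaronson's complexity-theoretic no-cloning theorem [1], and the polynomial method for quantum communication [16, 21, 24].

## 2 Quantum Games, Equilibria and Communication

**Quantum preliminaries.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm, and $\log$ has base two. The von Neumann entropy is $S$, and
$$S(A|B)=S(AB)-S(B),\qquad I(A:B|C)=S(A|C)-S(A|BC).$$
We use the chain rule and strong subadditivity, $S(A|BC)\le S(A|C)$, freely. We also use the following theorem.

**Theorem 2.1** (Fawzi and Renner [11]). *For every state $\Omega_{ABH}$ there is a channel $\mathcal T$ from $H$ to $AH$ such that*
$$\big\|\Omega_{ABH}-(\mathcal T\otimes\mathrm{id}_B)(\Omega_{HB})\big\|_1\le2\sqrt{\ln2\cdot I(A:B|H)}.$$

### 2.1 Quantum games and equilibria

Each player $i\in[k]$ has an $n$-qubit register $\mathcal H_i$ and a Hermitian operator $R_i$ on $\bigotimes_j\mathcal H_j$. Her utility at a joint state $\rho$ is $u_i(\rho)=\operatorname{Tr}(R_i\rho)$. Throughout, $k\ge2$ and $\|R_i\|\le1$. Her *exploitability* is
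$$\mathrm{expl}_i(\rho)=\max_\tau\ u_i(\tau\otimes\operatorname{Tr}_i\rho)-u_i(\rho),$$
where $\tau$ ranges over the states of $\mathcal H_i$.

**Definition 2.2** ([15]). A state $\rho$ is an *$\epsilon$-QCCE* if $\mathrm{expl}_i(\rho)\le\epsilon$ for all $i$. If it is also a product state, it is an $\epsilon$-approximate quantum Nash equilibrium (*$\epsilon$-QNE*).

### 2.2 Uncoupled protocols

**Definition 2.3.** In an *uncoupled protocol*, player $i$ receives a classical description of $R_i$ only. The players apply arbitrary local quantum operations and send messages whose order and lengths are fixed in advance. The *cost* is the total number of qubits sent. At the end, player $i$ outputs a register $\mathcal H_i$. The protocol *prepares $\epsilon$-QCCEs* if, for every game, the joint output state is an $\epsilon$-QCCE. This state is averaged over all random choices and measurement outcomes.

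Let $Q_\epsilon(n)$ be the least cost of such a protocol for two players. A mediator who knows no payoffs adds no power, since player 1 can simulate it.

**Uncoupled protocols in classical games.** Suppose each player has $2^n$ classical actions. The players can run multiplicative weights for $O(n/\epsilon^2)$ rounds, announce one sampled action per round, and output the actions of a random round. The output distribution is an $\epsilon$-coarse correlated equilibrium. For two players, the classical counterpart of $Q_\epsilon(n)$ is thus $O(n^2/\epsilon^2)$.

## 3 No-Regret Learning from Quantum Messages in General Quantum Games

A *profile* consists of $k$ registers, one of each type $\mathcal H_i$. A *record* of length $t$ is a list of $t$ profiles. In the following dynamics, a mediator stores and shuffles a pool of records. It knows nothing about the payoffs.

> **Algorithm 1: Relay dynamics**, with integer parameters $\lambda,\eta\ge1$.
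>
> 1. Draw $s\in[\eta]$ uniformly and announce it. Set $N=2^s$ and $T=\lambda N$. Start with $m_0=\lceil e^{k\lambda}(NT+1)\rceil$ empty records.
> 2. For $t=1,\dots,T$:
>    - Privately permute the records uniformly at random. Split them into groups of $N+k$ and discard the remainder.
>    - In each group, hand the $i$-th record to player $i$, for every $i\in[k]$. She returns $N$ registers of type $\mathcal H_i$. The players move simultaneously, and the records handed out leave the pool.
>    - In each group and for each $j\in[N]$, append the players' $j$-th registers, as one profile, to the $j$-th remaining record.
> 3. Choose a final record and a time $t\in[T]$ uniformly. Deliver the $t$-th profile of that record to the players as the output.

The pool never runs out. Its size after round $t$ satisfies $m_t\ge m_{t-1}/(1+k/N)-N$, so
$$m_T\ge e^{-k\lambda}m_0-NT\ge1.$$

A *pure rule* for player $i$ specifies, for each $s$ and $t$, a channel $\Lambda_{s,t}$ from records of length $t-1$ to $\mathcal H_i^{\otimes N}$. We require that the channel end by permuting its $N$ outputs uniformly at random. The player applies it separately to each record she receives in round $t$. A *mixed rule* is a probability distribution over pure rules, sampled privately once.

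An *opponent* is any joint behavior of the other players. They may collude, keep a finite-dimensional quantum memory, and act jointly on all the records they receive.

**Theorem 3.1** (Main Theorem). *For $k$-player games with $n$ qubits per player and $\|R_i\|\le1$, the following hold.*

*(a) Let $a=\lceil\log(2\eta(k\lambda+1))\rceil$. Player $i$ has a mixed rule, depending only on $R_i$, $\lambda$ and $\eta$, such that against every opponent the output $\rho$ of Algorithm 1 satisfies*
$$\mathrm{expl}_i(\rho)\le2\sqrt{\frac{(a+1)\,n\ln2}{\lambda\eta}}.\tag{1}$$

*(b) For every $\epsilon\in(0,1]$ there is an uncoupled protocol, using no prior entanglement, that prepares $\epsilon$-QCCEs at cost*
$$2^{O\left(k+\sqrt{kn\log(kn/\epsilon)}/\epsilon\right)}.$$

The proof uses two lemmas. The first lets us analyze a player as if she had acted on the record that receives her move, although that record is never touched.

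Fix a player $i$. Let $P_1,\dots,P_T$ be the profiles of a uniformly random final record, and let $B_t$ be the opponents' part of $P_t$. Let $\overline\Lambda_{s,t}$ be $\Lambda_{s,t}$ followed by discarding all outputs but one.

**Lemma 3.2.** *Fix $s$, a pure rule for player $i$, and an opponent. The state $\nu_t$ of $P_{<t}B_t$ does not depend on the channels $\Lambda_{s,t'}$ with $t'\ge t$. The state of $P_t$ is $(\overline\Lambda_{s,t}\otimes\mathrm{id}_{B_t})(\nu_t)$.*

*Proof.* The records that survive after round $t$ are chosen uniformly and independently of their contents, and their registers are not touched. Hence $P_{\le t}$ has the state of a uniformly random record at the end of round $t$. The first claim follows because moves are simultaneous.

After the shuffle in round $t$, the joint state of the records and the opponent's memory is invariant under permutations of the records. Fix a group and an index $j\in[N]$. Let $H$ be the record handed to player $i$, let $H'$ be the $j$-th remaining record, and let $B$ be the registers that the opponent returns for $H'$.

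Exchanging $H$ and $H'$ preserves the state and commutes with the opponent's operation. So $HB$ and $H'B$ have the same state before player $i$ acts. The profile appended to $H'$ is obtained from $HB$ by applying $\overline\Lambda_{s,t}$ to $H$. Averaging over the group and $j$ proves the second claim. ∎

The second lemma bounds the information in a batch. For a single batch size $N$, a record can carry as much as $nN$ bits about $N$ copies of an $n$-qubit state. This cannot happen at many scales at once.

**Lemma 3.3.** *Let $x$ be a random variable with finite range, and let $\tau_x$ be a state of an $n$-qubit system $A$. For each $s\in[\eta]$, let $w_{s,x}$ be a state of a system $W_s$ of at most $bn2^s$ qubits. Put $a=\lceil\log(2\eta(b+1))\rceil$. Then, in the states $\mathbb E_x[\tau_x^{\otimes2^s}\otimes w_{s,x}]$,*
$$\sum_{s=1}^\eta2^{-s}\,I(A^{2^s}:W_s)\le(a+1)n.$$

*Proof.* Let $Z_s$ consist of $W_s$ and $2^s$ copies of $\tau_x$. Take $Z_1,\dots,Z_\eta$ and all further copies of $A$ to be independent given $x$. Define
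$$h(s)=S(A|Z_1\cdots Z_s),$$
with $h(s)=S(A)$ for $s\le0$. This function is nonincreasing, and $0\le S(A|x)\le h(s)\le n$.

Fix $s$. Let $N=2^s$ and $Y=Z_1\cdots Z_{s-a}$, where $Y$ is empty if $s\le a$. The system $Y$ has at most $(b+1)n2^{s-a+1}\le nN/\eta$ qubits. Since $x$ is classical,
$$I(A^N:Y)\le I(x:Y)\le nN/\eta.$$
Consequently,
$$S(A^N)=S(A^N|Y)+I(A^N:Y)\le Nh(s-a)+nN/\eta.$$

On the other hand, for $j\le N$ the system $A_jA_{<j}W_s$ has the same state as $A$ together with a subsystem of $Z_s$. Thus
$$S(A^N|W_s)=\sum_{j=1}^NS(A_j|A_{<j}W_s)\ge Nh(s).$$
Subtracting gives
$$2^{-s}I(A^N:W_s)\le h(s-a)-h(s)+n/\eta.$$
In the sum over $s$, each decrement $h(r-1)-h(r)$ is counted at most $a$ times. These decrements add up to at most $n$. ∎

*Proof of Theorem 3.1(a).* Let $x$ denote a pair consisting of an opponent and a deviation $\tau_x$. For a pure rule $\Lambda$, let $\rho_{\Lambda,x}$ be the output state, and set
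$$g(\Lambda,x)=u_i(\tau_x\otimes\operatorname{Tr}_i\rho_{\Lambda,x})-u_i(\rho_{\Lambda,x}).$$
The pure rules form a compact metric space, on which $g(\cdot,x)$ is continuous. The mixed rules therefore form a weakly compact convex set. The minimax theorem [25] gives
$$\min_{\pi}\ \sup_x\ \mathbb E_{\Lambda\sim\pi}\,g(\Lambda,x)=\sup_\mu\ \min_\Lambda\ \mathbb E_{x\sim\mu}\,g(\Lambda,x),$$
where $\pi$ ranges over mixed rules and $\mu$ over finitely supported distributions. It suffices to fix $\mu$ and construct one pure rule for which $\mathbb E_xg$ obeys the bound in (1).

For each $s$ we define $\Lambda_{s,t}$ by induction on $t$. By Lemma 3.2, the earlier channels determine the state $\nu_{s,t,x}$ of $P_{<t}B_t$ for every $x$. Consider the state
$$\Omega_{A^NP_{<t}B_t}=\mathbb E_x\big[\tau_x^{\otimes N}\otimes\nu_{s,t,x}\big],\qquad\text{and let}\quad I_{s,t}=I(A^N:B_t|P_{<t})_\Omega.$$
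Theorem 2.1 provides a recovery channel from $P_{<t}$ to $A^NP_{<t}$. Let $\Lambda_{s,t}$ apply this channel, discard $P_{<t}$, and permute the $N$ outputs at random.

Let $\omega_{s,t,x}$ be the resulting state of $P_t$. Apply to both states in Theorem 2.1 the channel that keeps only $B_t$ and a random one of the $N$ copies of $A$. The state $\Omega$ becomes $\mathbb E_x[\tau_x\otimes\operatorname{Tr}_i\omega_{s,t,x}]$. By Lemma 3.2, the recovered state becomes $\mathbb E_x\,\omega_{s,t,x}$. Hence
$$\big\|\mathbb E_x[\tau_x\otimes\operatorname{Tr}_i\omega_{s,t,x}]-\mathbb E_x\,\omega_{s,t,x}\big\|_1\le2\sqrt{\ln2\cdot I_{s,t}}.\tag{2}$$

Let $W_s=P_1\cdots P_T$ be the whole final record at scale $s$. It has $k\lambda n2^s$ qubits. By the chain rule,
$$\sum_{t=1}^TI_{s,t}\le\sum_{t=1}^TI(A^N:P_t|P_{<t})=I(A^N:W_s).$$
Neither $\mu$ nor $\tau_x$ depends on $s$. So Lemma 3.3 applies with $b=k\lambda$, and
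$$\mathbb E_{s,t}\,I_{s,t}\le\frac1\eta\sum_{s=1}^\eta\frac{I(A^{2^s}:W_s)}{\lambda2^s}\le\frac{(a+1)n}{\lambda\eta}.\tag{3}$$

Finally, $\rho_{\Lambda,x}=\mathbb E_{s,t}\,\omega_{s,t,x}$. The observable $R_i$ does not depend on $x$ and has norm at most one. Thus $\mathbb E_xg(\Lambda,x)$ is at most the average of (2) over $s$ and $t$. Concavity of the square root and (3) give (1). ∎

*Proof of Theorem 3.1(b).* Let every player use her rule from part (a), and let player 1 also simulate the mediator. From the point of view of player $i$, the others form a mixture of opponents. By linearity, (1) holds for all players at once.

For a large absolute constant $c$, choose
$$\lambda=\left\lceil\frac c\epsilon\sqrt{\frac{n\log(kn/\epsilon)}k}\right\rceil,\qquad\eta=k\lambda.$$
Then $\lambda\eta\ge c^2n\log(kn/\epsilon)/\epsilon^2$, while $a+1=O(\log c)\cdot\log(kn/\epsilon)$. So the right side of (1) is at most $\epsilon$.

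At most $m_0T$ profiles are created. Each of their qubits is sent to the mediator once and leaves it at most once. We have $T\le\lambda2^\eta$ and $m_0=O(e^{k\lambda}\lambda4^\eta)$. Reserving message slots for every value of $s$, the total cost is
$$O\big(\eta\cdot kn\cdot\lambda^2\,8^\eta e^{k\lambda}\big)=n\,2^{O(k\lambda)},$$
which is the stated bound. ∎

**Remark 3.4.** Large batches are what make the cost subexponential. With $\eta=1$, inequality (1) needs $\lambda$ of order at least $n/\epsilon^2$, and the initial pool has exponential size.

## 4 Learning in Polymatrix Quantum Zero-Sum Games

A game is *polymatrix* if each $R_i$ is a sum of operators $R_{ij}$ that act only on $\mathcal H_i\otimes\mathcal H_j$. It is *zero-sum* if $\sum_iR_i=0$. In such games the product of the marginals of a QCCE is a Nash equilibrium [15, Lemma 5.2]. The same argument tolerates errors.

**Corollary 4.1.** *For fixed $k$ and $\epsilon>0$, there is an uncoupled protocol of cost $2^{O(\sqrt{n\log n})}$ that prepares an $\epsilon$-QNE of every $k$-player polymatrix quantum zero-sum game with $\|R_i\|\le1$.*

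*Proof.* Run the protocol of Theorem 3.1(b) independently $k$ times with accuracy $\epsilon/k$. Each run prepares the same state $\rho$. Player $i$ keeps her register from run $i$, so the output is the product $\hat\rho$ of the marginals of $\rho$.

The payoff of a deviation $\tau$ depends only on the single-player marginals of the other players. Hence
$$u_i(\tau\otimes\operatorname{Tr}_i\hat\rho)=u_i(\tau\otimes\operatorname{Tr}_i\rho)\le u_i(\rho)+\epsilon/k.$$
Maximize over $\tau$ and sum over $i$. Since $\sum_iu_i(\rho)=\sum_iu_i(\hat\rho)=0$, we obtain $\sum_i\mathrm{expl}_i(\hat\rho)\le\epsilon$. Every term is nonnegative because $\hat\rho$ is a product state. ∎

## 5 Communication Lower Bounds in Two-Player Quantum Games

We now show that the square root in Theorem 3.1 is the right exponent, and that classical messages alone cannot achieve it.

**Theorem 5.1.** *There is an absolute constant $\epsilon_0>0$ such that every two-player uncoupled protocol that prepares $\epsilon_0$-QCCEs satisfies the following.*

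*(a) Its cost is $2^{\Omega(\sqrt n)}$, even if the players share unlimited entanglement that is independent of the game.*

*(b) If its messages are classical and the players share randomness but no entanglement, it sends at least $2^n/4$ bits.*

**Corollary 5.2.** *For every fixed $\epsilon\in(0,\epsilon_0]$,*
$$2^{\Omega(\sqrt n)}\le Q_\epsilon(n)\le2^{O(\sqrt{n\log n})}.$$

Part (b) is a short reduction from remote state preparation, given in Appendix A. For part (a), we hide a sequence of states $\psi_1,\dots,\psi_L$ in the game, arranged so that two copies of $\psi_{j-1}$ can be turned into one copy of $\psi_j$. We show that every approximate QCCE contains $\psi_L$, and then that producing $\psi_L$ costs $2^{\Omega(L)}$.

Let $L=\lfloor\sqrt{n/5}\rfloor$ be large, and put $D=4^L$ and $M=32^L$. Set $D_1=1$ and $D_j=D^2$ for $j\ge2$. A *network* is a tuple $O=(O_1,\dots,O_L)$ of real $D\times D_j$ matrices with $\|O_j\|\le1$. A network is a *chain* if there are real unit vectors $\psi_j$ such that
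$$O_1=\psi_1,\qquad O_j=\psi_j(\psi_{j-1}\otimes\psi_{j-1})^\top\quad(j\ge2).$$

### 5.1 A game whose equilibria contain the end of a chain

There are $L$ *links*. Alice is the sender of the odd links and the receiver of the even links, and Bob has the opposite roles.

- The sender of link $j$ owns a register $X_j=\mathbb C^M$ and knows a real isometry $U_j:\mathbb C^{D_j}\to\mathbb C^M$.
- The receiver of link $j$ owns a register $Y_j=\mathbb C^M$ and knows a real isometry $V_j:\mathbb C^D\to\mathbb C^M$.

Each player thus uses $5L^2\le n$ qubits, and the payoffs ignore the others. Note that $Y_j$ and $X_{j+1}$ have the same owner.

Consider the subspaces
$$\operatorname{ran}U_1\subset X_1,\qquad(V_j\otimes U_{j+1})\,\mathrm{Sym}^3(\mathbb C^D)\subset Y_j\otimes X_{j+1}\ \ (j<L),\qquad\operatorname{ran}V_L\subset Y_L.$$
Let $\Pi_i$ project onto the tensor product of those that belong to player $i$. A joint state is *valid* if it is supported on the range of $\Pi=\Pi_1\otimes\Pi_2$.

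Let $\mathcal J_i$ be the set of links that player $i$ receives. Let $G_j$ be the projector $V_jV_j^\top$ acting on the *sender's* register $X_j$, and let $F_j$ swap $X_j$ and $Y_j$. For $j\in\mathcal J_i$, put
$$E_j=G_j\prod_{j'\in\mathcal J_i,\ j'>j}(I-G_{j'}).$$
For a small absolute constant $\gamma\le1/4$, the payoffs are
$$R_i=-\tfrac12(I-\Pi_i)-\gamma\,\ell_i,\qquad\ell_i=\sum_{j\in\mathcal J_i}E_j(I-F_j)E_j.\tag{4}$$
In words, $\ell_i$ finds the last link on which the opponent's register lies in player $i$'s subspace, and runs a swap test on that link.

The projectors $E_j$ with $j\in\mathcal J_i$ are mutually orthogonal. So $0\preceq\ell_i\preceq2I$ and $\|R_i\|\le1$. Each $R_i$ depends only on the isometries that player $i$ knows.

**Lemma 5.3.** *For a sufficiently small absolute constant $\gamma>0$ the following holds. Suppose the matrices $V_j^\top U_j$ form a chain, and put $z_j=V_j\psi_j$. Then every $2\gamma^2$-QCCE $\rho$ of (4) satisfies $\langle z_L|\rho_{Y_L}|z_L\rangle\ge0.99$.*

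*Proof.* Write $V_j^\top U_j=\psi_j\phi_j^\top$, where $\phi_1=1$ and $\phi_j=\psi_{j-1}^{\otimes2}$ for $j\ge2$. Then $U_j\phi_j=z_j$.

For the analysis, measure the projector $z_jz_j^\top$ on each $X_j$ and each $Y_j$. Call the outcomes $x_j,y_j\in\{0,1\}$. Let $J_i$ be the largest $j\in\mathcal J_i$ with $x_j=1$, if there is one. Direct multiplication gives
$$U_j^\top G_jU_j=\phi_j\phi_j^\top,\qquad(G_jU_j\otimes V_j)^\top F_j\,(G_jU_j\otimes V_j)=\phi_j\phi_j^\top\otimes\psi_j\psi_j^\top.$$
In a valid state, each $X_j$ is supported on $\operatorname{ran}U_j$ and each $Y_j$ on $\operatorname{ran}V_j$. So every valid $\sigma$ satisfies
$$\operatorname{Tr}(\ell_i\sigma)=\sum_{j\in\mathcal J_i}\Pr_\sigma[J_i=j,\ y_j=0].\tag{5}$$

Let $\tau_i$ be the deviation that places $z_j$ in player $i$'s register on every link $j$. It is supported on the range of $\Pi_i$, because $(V_j\otimes U_{j+1})\psi_j^{\otimes3}=z_j\otimes z_{j+1}$. The equilibrium condition for this deviation reads
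$$\tfrac12\operatorname{Tr}\big((I-\Pi_i)\rho\big)+\gamma\operatorname{Tr}(\ell_i\rho)\le\gamma\operatorname{Tr}\big(\ell_i(\tau_i\otimes\operatorname{Tr}_i\rho)\big)+2\gamma^2.\tag{6}$$
In particular, $\operatorname{Tr}((I-\Pi_i)\rho)\le5\gamma$ for both players. By the gentle measurement lemma, the valid state $\rho'=\Pi\rho\Pi/\operatorname{Tr}(\Pi\rho)$ satisfies $\|\rho-\rho'\|_1\le\xi$, where $\xi=2\sqrt{10\gamma}$.

By (5), $\ell_i$ has expectation zero in $\tau_i\otimes\operatorname{Tr}_i\rho'$. So the right side of (6) is at most $\gamma\xi+2\gamma^2$. It follows that
$$\operatorname{Tr}(\ell_i\rho')\le2\xi+2\gamma.$$

Now fix $j\in\mathcal J_i$ with $j<L$. Let $Q_1,Q_2,Q_3$ denote $I-\psi_j\psi_j^\top$ acting on the three factors of $(\mathbb C^D)^{\otimes3}$. Under $V_j\otimes U_{j+1}$, the event $y_j=0$ corresponds to $Q_1$. The event $x_{j+1}=0$ corresponds to a projector bounded by $Q_2+Q_3$.

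The three operators $Q_1,Q_2,Q_3$ have the same compression to the symmetric subspace. Also, the event $J_i=j$ concerns only the opponent's registers. Hence
$$\Pr_{\rho'}[J_i=j,\ x_{j+1}=0]\le2\Pr_{\rho'}[J_i=j,\ y_j=0].\tag{7}$$

In a valid state $x_1=1$, so there is a largest index $J$ with $x_J=1$. It equals $J_i$ for the receiver $i$ of link $J$. If $J<L$, then $x_{J+1}=0$. By (5) and (7),
$$\Pr_{\rho'}[y_L=0]\le\Pr_{\rho'}[J<L]+\Pr_{\rho'}[J=L,\ y_L=0]\le2\sum_{i=1}^2\operatorname{Tr}(\ell_i\rho')\le8(\xi+\gamma).$$
Thus $\langle z_L|\rho_{Y_L}|z_L\rangle\ge1-9\xi-8\gamma$, which is at least $0.99$ for small $\gamma$. ∎

Fix such a $\gamma\le1/10$, and set $\epsilon_0=\gamma^2$.

### 5.2 From protocols to polynomials

A tuple $g=(g_1,\dots,g_L)$ of real orthogonal $D\times D$ matrices acts on networks by
$$(gO)_1=g_1O_1,\qquad(gO)_j=g_jO_j(g_{j-1}\otimes g_{j-1})^\top\quad(j\ge2).$$
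This action maps chains to chains.

**Lemma 5.4.** *Suppose a protocol of cost $C$, with prior entanglement allowed, prepares $\epsilon_0$-QCCEs. Then there is a polynomial map $p$ of degree $O((C+1)L^6)$ from networks to real symmetric $D\times D$ matrices such that:*

1. *for every network, $p(O)$ is within $0.01$ in operator norm of a real density matrix;*
2. *for every chain, $\psi_L^\top p(O)\psi_L\ge0.97$;*
3. *$p(gO)=g_L\,p(O)\,g_L^\top$ for all $g$ and $O$.*

*Proof.* **Random games.** Let $\theta=1-L^{-6}$. Given a network $O$, draw independent standard Gaussian matrices $\Gamma_j\in\mathbb R^{M\times D_j}$ and $\Xi_j\in\mathbb R^{M\times D}$, and set
$$\Delta_j=\theta\,\Gamma_jO_j^\top+\Xi_j\,(I-\theta^2O_jO_j^\top)^{1/2}.$$
Then $\Delta_j$ is also standard Gaussian. Give $\Gamma_j$ to the sender of link $j$ and $\Delta_j$ to its receiver. They take $U_j$ and $V_j$ to be the isometric polar factors of these matrices, and run the protocol on the game (4). To ensure measurability, each may first round her observable to a finite net of mesh $1/L$.

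The owner of $Y_L$ then applies the channel
$$\omega\mapsto V_L^\top\omega V_L+\operatorname{Tr}\big((I-V_LV_L^\top)\omega\big)\,I/D.$$
Let $\sigma(O)$ be the real part of the resulting state, averaged over the Gaussian matrices. It is a real density matrix for every network $O$.

**Correctness on chains.** Suppose $O$ is a chain. The singular values of an $M\times m$ standard Gaussian matrix lie in $\sqrt M\pm(\sqrt m+t)$, except with probability $2e^{-t^2/2}$ [10]. So with probability $1-o(1)$, every block matrix $[\Gamma_j,\Xi_j]/\sqrt M$ is within $O(2^{-L/2})$ of an isometry $[U_j',W_j]$. Put
$$V_j'=U_j'O_j^\top+W_j(I-O_jO_j^\top).$$
Since $O_jO_j^\top$ is a projector, $V_j'$ is an isometry and $V_j'^\top U_j'=O_j$. Moreover,
$$\|\Delta_j/\sqrt M-V_j'\|\le O(2^{-L/2})+\sqrt{2(1-\theta)}=O(L^{-3}).$$

If a matrix is within $\delta<1$ of an isometry, its polar factor is within $2\delta$ of that isometry. So $U_j$ and $V_j$ are within $O(L^{-3})$ of $U_j'$ and $V_j'$. Each payoff in (4) is a sum of $O(L)$ products of $O(L)$ contractions. The payoffs of the actual and primed games therefore differ by $O(1/L)$ in norm.

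For large $L$, the output is thus a $2\gamma^2$-QCCE of the primed game. Lemma 5.3 now gives
$$\psi_L^\top\sigma(O)\psi_L\ge0.99-o(1)\ge0.98.$$

**Low degree.** By teleportation, we may assume that the protocol sends $2C$ classical bits and starts from a shared pure state $\Phi$. Let $Z$ be an observable on the final $D$-dimensional output, with $\|Z\|\le1$. For fixed inputs, its expectation has the form
$$\sum_w\langle\Phi|A_w\otimes B_w(Z)|\Phi\rangle,$$
where $w$ ranges over the $4^C$ transcripts. Here $A_w$ and $B_w(Z)$ are Hermitian contractions, each depending on one player's input only, and $B_w$ is linear in $Z$.

This sum is the inner product of the vectors
$$\alpha=\bigoplus_w(A_w\otimes I)\Phi\qquad\text{and}\qquad\beta=\bigoplus_w(I\otimes B_w(Z))\Phi.$$
Each has norm at most $2^C$.

Each player's input is a standard Gaussian vector, whatever $O$ is. The cross-covariance $\Sigma$ of the two inputs is a direct sum of copies of the matrices $\theta O_j$ and their transposes. So $\Sigma$ is linear in $O$, and $\|\Sigma\|\le\theta$.

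Let $\alpha_r$ and $\beta_r$ be the degree-$r$ Hermite coefficient tensors of $\alpha$ and $\beta$. They do not depend on $O$. Normalize them so that $\sum_r\|\alpha_r\|^2=\mathbb E\|\alpha\|^2$, and likewise for $\beta$. Mehler's formula [14, Chapter 4] states that
$$\mathbb E\langle\alpha,\beta\rangle=\sum_{r\ge0}\big\langle(\Sigma^{\otimes r}\otimes I)\alpha_r,\ \beta_r\big\rangle.$$
The $r$-th term is a polynomial of degree at most $r$ in $O$ and is linear in $Z$. By Cauchy–Schwarz, the terms with $r>q$ add up to at most $\theta^q4^C$ in absolute value. This is below $0.01$ for some $q=O((C+1)L^6)$.

Restrict to real symmetric $Z$, truncate the series at degree $q$, and take real parts. The result has the form $\operatorname{Tr}(Zp(O))$ for a polynomial map $p$ with $\|p(O)-\sigma(O)\|\le0.01$ on all networks. So $p$ has properties 1 and 2.

Finally, replace $p(O)$ by the Haar average $\mathbb E_g[g_L^\top p(gO)g_L]$. This preserves both properties and the degree bound, and it gives property 3. ∎

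### 5.3 The degree lower bound

We use three standard facts about real polynomials of degree at most $q$. For the first two, see [18].

- **Symmetrization.** If such a polynomial is symmetric on $\{0,1\}^r$, it agrees there with a univariate polynomial of degree at most $q$ in the Hamming weight.
- **Markov's inequality on integers.** If $|f|\le B$ on $\{0,\dots,r\}$ and $2q^2\le r$, then $|f(1)-f(0)|\le4Bq^2/r$. Indeed, if $c=\max_{[0,r]}|f'|$, then Markov's inequality gives $c\le(2q^2/r)(B+c/2)$.
- **Bernstein's inequality.** A trigonometric polynomial bounded by $B$ has derivative bounded by $qB$.

**Lemma 5.5.** *A polynomial map with the three properties of Lemma 5.4 has degree $\Omega(2^{L/2})$.*

The proof adds one hidden direction to a chain. A polynomial of low degree cannot detect this direction. But once it is present, a small rotation of the first state is magnified by $\sqrt2$ at every link.

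*Proof.* Let $e_0,\dots,e_r$ be the standard basis, so $r=D-1$. Let $q\ge1$ bound the degree. We may assume $q\le r^{1/4}/14$, since otherwise we are done.

For $a\in[r]$, put $s_a=(e_0\otimes e_a+e_a\otimes e_0)/\sqrt2$. For $v\in\{0,1\}^r$, define a network by
$$O^v_1=e_0,\qquad O^v_j=e_0(e_0\otimes e_0)^\top+\sum_{a=1}^rv_a\,e_as_a^\top\quad(j\ge2).$$
The network $O^0$ is the chain in which every $\psi_j$ equals $e_0$. Let $O^*$ be the network for $v=(1,0,\dots,0)$.

**Step 1: diagonal entries.** Apply property 3 with the same permutation of $e_1,\dots,e_r$ at every level. This shows that $p_{00}(O^v)$ is symmetric in $v$. It is bounded by $2$, so symmetrization and Markov's inequality give
$$p_{00}(O^*)\ge0.97-8q^2/r\ge0.9.$$
By property 1, $p_{00}+p_{11}\le1.02$. Hence
$$p_{00}(O^*)-p_{11}(O^*)\ge3/4.\tag{8}$$

**Step 2: derivatives.** Let $\delta_1$ be the derivative of $p_{10}$ at $O^*$ when $O_1$ moves in the direction $e_1$. Bernstein's inequality along the curve $O_1=e_0\cos t+e_1\sin t$ gives $|\delta_1|\le2q$.

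For $j\ge2$, let $\delta_j$ be the derivative of $p_{10}$ at $O^*$ when $O_j$ moves in the direction $e_1(e_1\otimes e_1)^\top$. To bound it, modify only the $j$-th matrix of $O^v$, replacing each $s_a$ by
$$s_a\cos t+(e_a\otimes e_a)\sin t.$$
The nonzero rows remain orthonormal, so the result is a network.

Suppose $v$ has $m\ge1$ ones. By property 3, the $m$ entries $p_{a0}$ with $v_a=1$ have a common value $f_t(m)$, which depends on $v$ only through $m$. Fixing $v_1=1$ and symmetrizing shows that $f_t$ is a polynomial of degree at most $q$.

A column of $p$ has norm at most $2$. So $0\le mf_t(m)^2\le4$ for $m=0,\dots,r$. The polynomial $mf_t(m)^2$ has degree at most $3q$ and vanishes at $0$. Markov's inequality therefore gives $f_t(1)^2\le144q^2/r$ for every $t$.

As a function of $t$, $f_t(1)$ is a trigonometric polynomial of degree at most $q$, and its derivative at $0$ is $\delta_j$. Thus
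$$|\delta_j|\le12q^2/\sqrt r\qquad(j\ge2).\tag{9}$$

**Step 3: rotation.** Let $K=e_1e_0^\top-e_0e_1^\top$ and $c_j=2^{(j-1)/2}$, and set $g_j(t)=\exp(tc_jK)$. We differentiate $g(t)O^*$ at $t=0$. The first component has derivative $e_1$. For $j\ge2$,
$$KO^*_j=e_1(e_0\otimes e_0)^\top-e_0s_1^\top,$$
$$O^*_j(K\otimes I+I\otimes K)^\top=\sqrt2\,\big[e_0s_1^\top+e_1(e_1\otimes e_1-e_0\otimes e_0)^\top\big].$$
The derivative of the $j$-th component is $c_j$ times the first expression plus $c_{j-1}$ times the second. Since $c_j=\sqrt2\,c_{j-1}$, it equals $c_j\,e_1(e_1\otimes e_1)^\top$.

Now differentiate the $(1,0)$ entry of the identity $p(g(t)O^*)=g_L(t)\,p(O^*)\,g_L(t)^\top$. This gives
$$\delta_1+\sum_{j=2}^Lc_j\delta_j=c_L\big(p_{00}(O^*)-p_{11}(O^*)\big).$$
We have $\sum_jc_j\le4c_L$. Together with (8) and (9), this yields
$$\tfrac34c_L\le2q+48c_Lq^2/\sqrt r\le2q+\tfrac14c_L.$$
Hence $q\ge c_L/4$. ∎

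*Proof of Theorem 5.1(a).* Lemmas 5.4 and 5.5 give $C+1=\Omega(2^{L/2}/L^6)$, where $L=\lfloor\sqrt{n/5}\rfloor$. ∎

## 6 Discussion and Future Work

Counted in rounds of MMWU, quantum games are as easy to learn as classical ones. Counted in messages, they differ. For two players at small constant accuracy, the cost of reaching a coarse correlated equilibrium is as follows.

| Game | Messages | Communication |
|---|---|---|
| Classical, $2^n$ actions | Bits | $O(n^2)$ |
| Quantum, $n$ qubits | Qubits | $2^{\widetilde\Theta(\sqrt n)}$ |
| Quantum, $n$ qubits | Bits, no prior entanglement | $2^{\Theta(n)}$ |

The upper bound in the last row comes from exchanging rounded descriptions of the observables.

Several questions remain. The bounds on $\log Q_\epsilon(n)$ differ by a factor $O(\sqrt{\log n})$, and we have not determined the dependence on $\epsilon$. The relay dynamics may output an entangled state, and we do not know whether a *separable* approximate QCCE of a general game can be prepared with subexponential communication. The same question is open for quantum correlated equilibria, to which Theorem 5.1 applies but Theorem 3.1 does not. Finally, our rules come from a minimax argument. It would be useful to have explicit rules, and efficient ones for structured games.

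## A Omitted Proofs

*Proof of Theorem 5.1(b).* We reduce from remote state preparation without entanglement, whose exponential cost is well known [3]. We include the estimate for completeness.

Let $d=2^n$. For a unit vector $\varphi\in\mathbb C^d$, let $R_1=|\varphi\rangle\langle\varphi|\otimes I$, and let $R_2=F$ be the swap operator. Let $\rho$ be an $\epsilon_0$-QCCE, with marginals $\rho_1$ and $\rho_2$.

Alice's deviation to $\varphi$ shows that $\langle\varphi|\rho_1|\varphi\rangle\ge1-\epsilon_0$. Bob's deviation to $\varphi$ then shows that $\operatorname{Tr}(F\rho)\ge1-2\epsilon_0$. So a purification $\Psi$ of $\rho$ satisfies $\|F\Psi-\Psi\|\le2\sqrt{\epsilon_0}$. Since $\epsilon_0\le1/100$,
$$\langle\varphi|\rho_2|\varphi\rangle\ge\big(\sqrt{1-\epsilon_0}-2\sqrt{\epsilon_0}\big)^2>\tfrac12.$$

Bob's input is the same in all these games. Given the shared randomness and the transcript $w$, his output is therefore a state $\sigma_w$ that does not depend on $\varphi$. Suppose the protocol sends $C$ bits, and let $\varphi$ be Haar random. For some value of the shared randomness,
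$$\mathbb E_\varphi\max_w\langle\varphi|\sigma_w|\varphi\rangle>\tfrac12,$$
where $w$ takes at most $2^C$ values. If $C=0$, the left side is $1/d\le1/2$, so $C\ge1$.

For every state $\sigma$, convexity and the moments of a Haar random vector give
$$\mathbb E_\varphi\langle\varphi|\sigma|\varphi\rangle^C\le\binom{d+C-1}{C}^{-1}\le(C/d)^C.$$
Therefore
$$\tfrac12<\Big(\sum_w\mathbb E_\varphi\langle\varphi|\sigma_w|\varphi\rangle^C\Big)^{1/C}\le\frac{2C}d,$$
and $C\ge d/4$. ∎
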